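# Sharp Conditioning Bounds for Nearby Port-Hamiltonian Realizations of Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditioning of transformations to port-Hamiltonian form is studied when the system matrix may be perturbed by $\varepsilon$ in the spectral norm. It is measured by the condition number of the energy matrix, extended by the identity on the ports. Among systems with $n$ states and norm at most one that admit such a transformation, the worst case of the best attainable condition number lies between $0.6(1/\varepsilon-5)^n$ and $(1/\varepsilon+1)^n$, for all $n$ and all $\varepsilon<1/100$. The upper bound is constructive, and the lower bound applies to every method. For each fixed limit of such systems, the best condition number has exact order $\varepsilon^{-\nu}$ as $\varepsilon\to0$, with an integer $\nu$ that is determined explicitly. Consequences for the complex passivity radius are derived.

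**Keywords:** port-Hamiltonian system, passivity, nonminimal system, Kalman-Yakubovich-Popov inequality, Lyapunov inequality, condition number.

**AMS subject classification.** 93B17, 93B35, 15A12, 65F35.

## 1 Introduction

This paper determines how well conditioned a transformation to port-Hamiltonian form can be made when a small perturbation of the system is allowed.

### 1.1 Port-Hamiltonian systems

We identify a real system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,$$
having $n$ states and $m$ inputs and outputs, with its *system matrix*
$$G=\begin{bmatrix}-A&-B\\ C&D\end{bmatrix}.$$
The system is in *port-Hamiltonian (pH) form*, with Hamiltonian $\frac12|x|^2$, if $G=R-J$ with $J=-J^\top$ and $R=R^\top\ge0$. An invertible change of state $x\mapsto Tx$ produces this form exactly when $Q=T^\top T$ solves the Kalman-Yakubovich-Popov (KYP) inequality
$$W(Q,G):=X_QG+G^\top X_Q\ge0,\qquad X_Q:=\operatorname{diag}(Q,I_m).\tag{1}$$
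A solution $Q>0$ is called a *certificate* of $G$. The set of systems that have a certificate is denoted by $\mathcal P$, and its closure by $\overline{\mathcal P}$. A system is *strictly passive* if (1) is strict for some $Q>0$.

Any two trajectories $z_j=(x_j,u_j)$, real or complex, with outputs $y_j$ satisfy the power balance
$$\frac{d}{dt}\,x_1^*Qx_2=y_1^*u_2+u_1^*y_2-z_1^*W(Q,G)z_2.\tag{2}$$
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\operatorname{cond}$ the spectral condition number.

### 1.2 Transforming nearby systems to pH form

Beattie, Mehrmann and Xu [4] decide whether $G\in\mathcal P$, and construct $T$, without assuming minimality. They aim for well-conditioned factors of $T$, observe that accuracy may be lost otherwise, and perturb the data when no transformation exists. They do not relate the size of the perturbation to the conditioning.

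This leads to two questions. *How well conditioned can $T$ be made, by any method, with a perturbation of size $\varepsilon$? Which features of a nonminimal system govern the answer?* Define
$$\kappa(G,\varepsilon)=\inf\{\operatorname{cond}X_Q:\ Q\text{ certifies some }\tilde G\text{ with }\|\tilde G-G\|\le\varepsilon\},$$
$$K_{n,m}(\varepsilon)=\sup\{\kappa(G,\varepsilon):\ G\in\mathcal P,\ \|G\|\le1\}.$$
Here $\operatorname{cond}X_Q$ is the squared condition number of the similarity $\operatorname{diag}(T,I_m)$ that acts on the system matrix.

Theorem 8 answers the first question. For all $n,m\ge1$ and $0<\varepsilon<1/100$,
$$0.6\,(1/\varepsilon-5)^n\le K_{n,m}(\varepsilon)\le(1/\varepsilon+1)^n.$$
Theorem 12 answers the second. For fixed $G\in\overline{\mathcal P}$ and $\varepsilon\to0$, the quantity $\kappa(G,\varepsilon)$ has exact order $\varepsilon^{-\nu}$, where $\nu\in\{0,\dots,n\}$ is obtained from the subsystems in the Kalman decomposition. The systems that can be transformed exactly are those with $\nu=0$.

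## 2 Passive systems and nearby pH realizations

A matrix is *stable* if its eigenvalues lie in the closed left half plane and those on the imaginary axis are semisimple. A transfer function is *positive real* if it is analytic, with positive semidefinite Hermitian part, in the open right half plane. We use three classical results.

**Theorem 1** ([1, 17] for (i) and (ii), [14] for (iii)).

(i) *If $G\in\mathcal P$, then $A$ is stable and the transfer function is positive real. A minimal system with positive real transfer function has a certificate.*

(ii) *The imaginary poles of a proper rational positive real matrix function are simple, with Hermitian positive semidefinite residues. Subtracting the corresponding principal parts leaves a positive real function.*

(iii) *Let $(A,B)$ be controllable, let $A$ have no imaginary eigenvalues, and let $q$ be a Hermitian form with real coefficients. Suppose that $q(x,u)\ge0$ whenever $i\omega x=Ax+Bu$ with $\omega\in\mathbb R$. Then some real symmetric $Q$ satisfies $2x^\top Q(Ax+Bu)\le q(x,u)$ for all real $x,u$.*

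Call a system *admissible* if the spectrum of $A$ lies in the closed left half plane and the transfer function is positive real. By (i) and continuity, every $G\in\overline{\mathcal P}$ is admissible. Lemma 11 gives the converse.

The spectral subspaces of $A$ split an admissible system into a parallel connection of two parts. The *damped part* carries $D$ and the eigenvalues in the open left half plane. The *undamped part* carries the imaginary eigenvalues. By (ii), both parts are admissible, and the transfer function of the undamped part is skew-Hermitian on the imaginary axis.

The *dual* of $(A,B,C,D)$ is $(A^\top,C^\top,B^\top,D^\top)$. Duality preserves distances and admissibility, and $Q$ certifies a system if and only if $Q^{-1}$ certifies its dual.

**Example 2.** The passive system $\dot x=-x+2u$, $y=0$ from [4] has no certificate. With the output $y=\varepsilon x$ it has the certificate $Q=\varepsilon/2$, so $\kappa(G,\varepsilon)=O(1/\varepsilon)$. Theorem 12 shows that this order is optimal.

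**Remark 3.** The closest earlier work is that of Beattie, Mehrmann and Van Dooren [3, §5.2 of the arXiv version]. They minimize $\operatorname{cond}Q$ for a fixed system when the extremal solutions of (1) commute. Mehrmann and Van Dooren [11] maximize the passivity radius over the realizations of a fixed transfer function. Nearby passive systems are computed in [7, 8], and Hughes [9] characterizes the existence of semidefinite solutions of (1) without minimality. To our knowledge, neither $K_{n,m}(\varepsilon)$ nor the growth of $\kappa(G,\varepsilon)$ has been determined before.

The analogous question for diagonalization is due to Davies [6]. He showed that a matrix of order $n+1$ and norm one is within $\varepsilon$ of a matrix with eigenvector condition number at most $((n+1)/\varepsilon)^{n/2}$. Banks, Kulkarni, Mukherjee and Srivastava [2] reduced this to $4(n+1)^{3/2}(1+1/\varepsilon)$. For transformations to pH form, our lower bound shows that the exponent $n/2$ cannot be reduced.

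The worst case is treated in Section 3 and fixed nonminimal systems in Section 4. Section 5 discusses numerical consequences.

## 3 Conditioning of Lyapunov and KYP inequalities

### 3.1 Construction of a nearby pH realization

We shrink the large ratios between consecutive eigenvalues of a certificate and compensate for this in $G$.

Let $Q$ certify $G$, let $\varepsilon>0$, and set $\delta=\varepsilon/(1+\varepsilon)$. Let $q_0<\dots<q_\ell$ be the distinct eigenvalues of $X_Q$, with orthogonal eigenprojectors $P_0,\dots,P_\ell$. Then $\ell\le n$, and $q_p=1$ for some $p$. Define
$$\tilde q_p=1,\qquad \tilde q_i/\tilde q_{i+1}=\max\{q_i/q_{i+1},\delta\}.$$
The matrix $\sum_i\tilde q_iP_i$ has the form $X_{\tilde Q}$. With $G_{ij}=P_iGP_j$, put
$$\tilde G=G-\sum_{i<j}\mu_{ij}G_{ij}^\top,\qquad \mu_{ij}=\frac{\tilde q_i}{\tilde q_j}-\frac{q_i}{q_j}.\tag{3}$$

**Lemma 4.** *The matrix $\tilde Q$ certifies $\tilde G$, and*
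$$\|\tilde G-G\|\le\varepsilon\|G\|,\qquad \operatorname{cond}X_{\tilde Q}\le(1+1/\varepsilon)^n.$$
*A pair $(\tilde G,\tilde Q)$ with these properties also exists for every $G\in\overline{\mathcal P}$.*

*Proof.* By construction, $\operatorname{cond}X_{\tilde Q}\le\delta^{-n}$. Write $W=W(Q,G)$ and $\tilde W=W(\tilde Q,\tilde G)$. The numbers $\theta_j=\tilde q_j/q_j$ are nonincreasing, and for $i\le j$ formula (3) gives
$$P_i\tilde WP_j=\theta_j(q_iG_{ij}+q_jG_{ji}^\top)=\theta_jP_iWP_j.$$
With $\theta_{\ell+1}=0$ and $E_j=P_0+\dots+P_j$, it follows that
$$\tilde W=\sum_{j=0}^{\ell}(\theta_j-\theta_{j+1})E_jWE_j\ge0.$$

To bound the perturbation, divide the indices into consecutive groups by cutting after each $i$ with $q_i/q_{i+1}<\delta$. Within a group, $\mu_{ij}=0$. Suppose that $i$ lies in group $s$, whose last index is $i'$, and that $j$ lies in group $s+d$, whose first index is $j'$, where $d\ge1$. Then
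$$\mu_{ij}=\frac{q_i}{q_{i'}}\,\mu_{i'j'}\,\frac{q_{j'}}{q_j},\qquad 0\le\mu_{i'j'}\le\delta^d.$$
The two outer factors act on $G$ as left and right multiplication by contractions. For the partition into groups, each block superdiagonal of $G$ has norm at most $\|G\|$. Hence
$$\|\tilde G-G\|\le\sum_{d\ge1}\delta^d\|G\|=\varepsilon\|G\|.$$

The last assertion follows by taking limits, since the matrices $Q>0$ with $\operatorname{cond}X_Q\le\delta^{-n}$ form a compact set. ∎

**Remark 5.** The perturbation (3) leaves $D$ unchanged and preserves losslessness, that is, $W=0$. Its size does not depend on the conditioning of the initial certificate.

### 3.2 Lyapunov inequalities near a Jordan block

The lower bound comes from averaging the logarithm of a resolvent entry against the semicircle law
$$d\sigma(y)=\frac1{2\pi}\sqrt{4-y^2}\,dy,\qquad |y|\le2.$$
For $\operatorname{Re}z\ge0$, let $\varphi(z)=\sqrt{z^2+4}$ be the branch with $\varphi(z)\sim z$ at infinity, and set
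$$w(z)=\frac{\varphi(z)-z}{2},\qquad U(z)=\int\log|z+iy|\,d\sigma(y).$$

The following facts are classical, see e.g. [15]. For $\operatorname{Re}z>0$ one has $\int(z+iy)^{-1}d\sigma=w(z)$, with $|w|\le1$ and $\operatorname{Re}w>0$. For real $\eta$ one has $U(i\eta)\le\eta^2/4-1/2$, with equality if $|\eta|\le2$. Integration along a horizontal line and Jensen's inequality give, respectively,
$$U(\xi+i\eta)\le\frac{\eta^2}4-\frac12+\xi\quad(\xi\ge0),\qquad U(z)\le\frac12\log(1+|z|^2).\tag{4}$$

The contour argument in the next lemma is modelled on the sum rules of Killip and Simon [10].

**Lemma 6.** *If $M+M^*>0$ and $v_1,v_2$ are unit vectors, then*
$$\int\log|v_1^*(iyI+M)^{-1}v_2|\,d\sigma(y)\le\frac12.$$

*Proof.* Put $V=[v_1,v_2]$ and $F(z)=V^*(zI+M)^{-1}V$. For $\operatorname{Re}z\ge0$ we have $F+F^*\ge0$, and each nonzero eigenvalue of $F$ has positive real part. Thus $wF$ has no negative eigenvalue. With the principal logarithm, the function
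$$L(z)=\operatorname{tr}\operatorname{Log}(I+w(z)F(z))$$
is therefore analytic in the open right half plane and continuous on its closure.

At infinity, $\varphi L=2/z+O(z^{-2})$. Cauchy's theorem on large half discs yields
$$\lim_{t\to\infty}\int_{-t}^{t}\varphi(iy)L(iy)\,dy=2\pi.$$
For $y>2$, the number $\varphi(iy)$ is a positive multiple of $i$, and $w(iy)$ is a negative multiple of $i$. Hence $\operatorname{Im}L\le0$ and $\operatorname{Re}(\varphi L)\ge0$. For $y<-2$ both signs are reversed, so again $\operatorname{Re}(\varphi L)\ge0$. Taking real parts, we obtain
$$\int\log|\det(I+wF)(iy)|\,d\sigma(y)\le1.\tag{5}$$

Now let $z=iy$ with $|y|<2$, so that $2\operatorname{Re}w=\sqrt{4-y^2}$. Since
$$|(I+wF)x|^2-|(I-\bar wF)x|^2=4\operatorname{Re}w\cdot\operatorname{Re}x^*Fx\ge0,$$
the matrix $(I-\bar wF)(I+wF)^{-1}$ is a contraction. Its $(1,2)$ entry is $-2\operatorname{Re}w\cdot F_{12}/\det(I+wF)$. Therefore
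$$\sqrt{4-y^2}\,|F_{12}|\le|\det(I+wF)|.$$
Finally, $\int\log\sqrt{4-y^2}\,d\sigma=\frac12(U(2i)+U(-2i))=\frac12$. Together with (5), this proves the claim. ∎

Let $Z$ be the upper triangular nilpotent Jordan block of order $n+1$, where $n\ge1$.

**Lemma 7.** *Let $0<\varepsilon<1/100$. Suppose that the real or complex matrices $M$ and $X=X^*>0$ satisfy $\|M-Z\|\le\varepsilon$ and $XM+M^*X\ge0$. Then*
$$\Gamma:=X_{n+1,n+1}\,(X^{-1})_{11}\ge e^{-c/2}(1/\varepsilon-5)^n\tag{6}$$
*holds with $c=1$. For each $c\in(0,1)$, it holds when $\varepsilon$ is below a positive threshold that depends only on $n$ and $c$.*

*Proof.* We may assume that $XM+M^*X>0$. Otherwise replace $(M,\varepsilon)$ by $(M+tI,\varepsilon+t)$ and let $t\downarrow0$. Write $M=Z+E$, $X=T^*T$ and $r=\sqrt\varepsilon$. The eigenvalues $\lambda_1,\dots,\lambda_{n+1}$ of $M$ lie in the right half plane and have modulus at most $1.01$.

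*Step 1: reduction to the eigenvalues.* Consider $g(z)=e_1^*(zI+M)^{-1}e_{n+1}$. Apply Lemma 6 to $TMT^{-1}/r$ and the normalizations of $T^{-*}e_1$ and $Te_{n+1}$. This gives
$$\int\log|g(iry)|\,d\sigma(y)\le\tfrac12\log\Gamma-\log r+\tfrac12.$$
By Cramer's rule,
$$g(z)=\pm\frac{\det(I_n+zS+E_0)}{\det(zI+M)},$$
where $S$ is the lower shift of order $n$ and $E_0$ is a submatrix of $E$. For $|z|\le2r<1/5$ we have $\det(I+zS)=1$ and $\|(I+zS)^{-1}\|\le5/4$. The numerator thus has modulus at least $(1-\frac54\varepsilon)^n$. For the denominator,
$$\int\log|\det(iryI+M)|\,d\sigma(y)=(n+1)\log r+\sum_jU(\lambda_j/r).$$
Consequently,
$$\log\Gamma\ge-n\log\varepsilon+2n\log(1-\tfrac54\varepsilon)-1-2\sum_jU(\lambda_j/r).\tag{7}$$

*Step 2: a polynomial majorant.* Put $\psi(\lambda)=c\lambda-\lambda^2+c\lambda^3/3$. We claim that every eigenvalue $\lambda=\xi+i\eta$ of $M$ satisfies
$$4\varepsilon\big(U(\lambda/r)+\tfrac12\big)\le\operatorname{Re}\psi(\lambda)=\eta^2+\xi\big(c-\xi-c\eta^2+c\xi^2/3\big).\tag{8}$$
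By (4), the left side is at most $\eta^2+4r\xi$. Thus (8) holds if $\xi+c\eta^2+4r\le c$. For fixed $n$ and $c$ this covers all eigenvalues when $\varepsilon$ is small, because they tend to zero uniformly as $\varepsilon\to0$.

For $c=1$ and arbitrary $n$, it remains to treat the case $\xi+\eta^2>0.6$. Here
$$\operatorname{Re}\psi(\lambda)=\eta^2(1-\xi)+\tfrac13\big(1-(1-\xi)^3\big).$$
This is at least $(\xi+\eta^2)/3$ if $\xi\le2/3$, at least $2/9$ if $2/3\le\xi\le1$, and at least $0.3$ if $1\le\xi\le1.01$. So it is always at least $0.2$. By the second bound in (4), the left side of (8) is at most
$$2\varepsilon\big(1+\log(1+1.01^2/\varepsilon)\big)<0.12.$$
This proves (8).

*Step 3: a trace estimate.* All positive powers of $Z$ have trace zero, so
$$\operatorname{tr}\psi(M)=\operatorname{tr}\big[\big(c(I-Z)^2-2(1-c)Z\big)E\big]-\operatorname{tr}E^2+c\operatorname{tr}ZE^2+\tfrac c3\operatorname{tr}E^3.$$
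The trace norm of $Z$ is $n$. That of $(I-Z)^2$ is at most $\|I-Z\|_F^2=2n+1$. Hence
$$|\operatorname{tr}\psi(M)|\le(2n+c)\varepsilon+4n\varepsilon^2.$$
Summing (8) over the $n+1$ eigenvalues gives
$$\sum_jU(\lambda_j/r)\le-\tfrac12+\tfrac c4+n\varepsilon.$$
Insert this into (7) and use $(1-\frac54\varepsilon)^2e^{-2\varepsilon}\ge1-5\varepsilon$ to obtain (6). ∎

### 3.3 The worst case for the KYP inequality

For $1\le p\le n+1$, form a system matrix $G_p$ from $Z$ as follows. Move the $p$-th coordinate to the last position, where it serves as a port, and append $m-1$ zero rows and columns. In this system the first input drives a chain of $p-1$ unobservable integrators. The first output reads a chain of $n+1-p$ uncontrollable integrators.

**Theorem 8.** *For all $n,m\ge1$ and $0<\varepsilon<1/100$,*
$$0.6\,(1/\varepsilon-5)^n\le K_{n,m}(\varepsilon)\le(1/\varepsilon+1)^n.$$
*For fixed $n$ and $m$, one has $\varepsilon^nK_{n,m}(\varepsilon)\to1$ as $\varepsilon\to0$.*

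*For each such $n,m,\varepsilon$, the lower bound holds for $\kappa(G,\varepsilon)$ with some minimal, strictly passive $G$ of norm one. If $n\ge2$, this remains true when $\operatorname{cond}X_Q$ is replaced by $\operatorname{cond}Q=(\operatorname{cond}T)^2$.*

*Proof.* The upper bound is Lemma 4.

Let $Q$ certify a system within $\varepsilon'<1/100$ of $G_p$. Delete the $m-1$ additional ports and undo the permutation. This produces matrices $M$ and $X$ as in Lemma 7, with $\varepsilon'$ in place of $\varepsilon$, and $\operatorname{cond}X_Q\ge\Gamma$. If $1<p<n+1$, the two factors of $\Gamma$ are diagonal entries of $Q$ and $Q^{-1}$, so also $\operatorname{cond}Q\ge\Gamma$.

For $t>0$, the matrices $M=Z-tZ^\top$ and $X=\operatorname{diag}(t^{p-j})_{j=1}^{n+1}$ satisfy $XM+M^\top X=0$ and $X_{pp}=1$. Hence $G_p\in\overline{\mathcal P}$. Adding a positive multiple of $I$ to an element of $\mathcal P$ makes it strictly passive. Strict passivity is open and invariant under positive scaling, and minimal systems are dense. Thus $G_p$ is a limit of minimal, strictly passive systems of norm one.

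Given $\varepsilon'>\varepsilon$, choose such a system $G$ within $\varepsilon'-\varepsilon$ of $G_p$. Every system within $\varepsilon$ of $G$ is within $\varepsilon'$ of $G_p$, so (6) applies with $\varepsilon'$. Since $e^{-1/2}>0.6$, taking $\varepsilon'$ close to $\varepsilon$ gives the lower bound. The limit follows because $c>0$ in (6) may be arbitrarily small. ∎

## 4 The growth rate for a fixed nonminimal system

Let $G$ be admissible, with controllable subspace $\mathcal R$ and unobservable subspace $\mathcal U$. The *imaginary index* of a linear map is the size of its largest Jordan block with eigenvalue on the imaginary axis, or zero if there is none. Define the following integers.

- $k$ is the imaginary index of $A$.
- $a_0$ is the imaginary index of the map induced by $A$ on $\mathbb R^n/(\mathcal R+\mathcal U)$.
- $b_0$ is the imaginary index of $A$ restricted to $\mathcal R\cap\mathcal U$.
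- $a_1=0$ if the system induced on $\mathbb R^n/\mathcal U$ has a certificate, and $a_1=1$ otherwise.
- $b_1=0$ if the system restricted to $\mathcal R$ has a certificate, and $b_1=1$ otherwise.

An admissible system without states counts as having a certificate. Determining $a_1$ and $b_1$ is the decision problem treated in [4]. Set
$$a=\max\{a_0,a_1\},\qquad b=\max\{b_0,b_1\},\qquad \nu=\max\{a+b,\ k-1\}.\tag{9}$$
Duality interchanges $a$ and $b$. In this section $\varepsilon$ is sufficiently small, and the implied constants do not depend on $\varepsilon$, the perturbation, or the certificate.

### 4.1 Purely imaginary eigenvalues

The trace identities in the next proof are in the spirit of the analysis of stable perturbations by Burke and Overton [5].

**Lemma 9.** *Let $Q$ certify $\tilde G$, where $\|\tilde G-G\|\le\varepsilon$. If $k\ge1$, then $\lambda_{\min}(Q)=O(\varepsilon^{k-1})\lambda_{\max}(Q)$. If $b_0\ge1$, then $\lambda_{\min}(Q)=O(\varepsilon^{b_0})$.*

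*Proof.* We work over $\mathbb C$ and write $|x|_Q^2=x^*Qx$. Let $i\omega$ be an eigenvalue of $A$, and fix a closed disc around it that contains no other eigenvalue. Let $\Pi$ and $\tilde\Pi=\Pi+O(\varepsilon)$ be the spectral projectors of $A$ and $\tilde A$ for this disc. Put
$$N=(A-i\omega I)\Pi,\qquad \tilde N=(\tilde A-i\omega I)\tilde\Pi=N+O(\varepsilon).$$
Since $N$ is nilpotent, $\operatorname{tr}\tilde N$ and $\operatorname{tr}\tilde N^2$ are $O(\varepsilon)$.

Equip $\operatorname{im}\tilde\Pi$ with the inner product given by $Q$. On this space, split $\tilde N=H+S$ into its self-adjoint and skew-adjoint parts. By (1), $H\le0$. In the Frobenius norm of this inner product,
$$\|H\|_F\le-\operatorname{Re}\operatorname{tr}\tilde N=O(\varepsilon),\qquad \|S\|_F^2=\|H\|_F^2-\operatorname{Re}\operatorname{tr}\tilde N^2=O(\varepsilon).$$
With $\tilde W=W(Q,\tilde G)$, every $x\in\operatorname{im}\tilde\Pi$ therefore satisfies
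$$|\tilde Nx|_Q^2=O(\varepsilon)|x|_Q^2,\qquad (x,0)^*\tilde W(x,0)=O(\varepsilon)|x|_Q^2.\tag{10}$$
For the first assertion, choose $\omega$ and $x$ with $N^{k-1}\Pi x\ne0$. Apply the first estimate in (10) $k-1$ times, starting from $\tilde\Pi x$, and note that $|\tilde N^{k-1}\tilde\Pi x|$ is bounded away from zero.

For the second assertion, choose $\omega$ and $x_*\in\mathcal R\cap\mathcal U\cap\operatorname{im}\Pi$ with $N^{b_0-1}x_*\ne0$. Let $\chi$ and $\tilde\chi=\chi+O(\varepsilon)$ be the monic factors of the characteristic polynomials of $A$ and $\tilde A$ that collect the roots outside the disc. The map $\chi(A)$ is invertible on $\mathcal R\cap\operatorname{im}\Pi$, so $x_*=\chi(A)x_0$ for some $x_0\in\mathcal R$.

Choose a smooth input $v$, compactly supported in $(0,1)$, that steers $G$ from $0$ to $x_0$. Apply $u=\tilde\chi(d/dt)v$ to $\tilde G$, starting from $0$, and call the trajectory $z_2$. By integration by parts, its final state is
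$$\tilde x=\tilde\chi(\tilde A)\int_0^1e^{\tilde A(1-t)}\tilde Bv\,dt=x_*+O(\varepsilon),\qquad \tilde x\in\operatorname{im}\tilde\Pi.$$
Its input and output are bounded, so (2) gives $\int_0^1z_2^*\tilde Wz_2\,dt=O(1)$.

Let $z_1=(e^{\tilde A(t-1)}\tilde x,0)$ be the unforced trajectory with the same final state. Its output is $O(\varepsilon)$ on $[0,1]$, because $x_*\in\mathcal U$. By (10), its state has $Q$-norm $O(|\tilde x|_Q)$, and
$$\int_0^1z_1^*\tilde Wz_1\,dt=O(\varepsilon)|\tilde x|_Q^2.$$
Integrate (2) for the pair $z_1,z_2$ and use the Cauchy-Schwarz inequality for $\tilde W\ge0$. This gives
$$|\tilde x|_Q^2\le O(\varepsilon)+O(\sqrt\varepsilon)|\tilde x|_Q,$$
so $|\tilde x|_Q^2=O(\varepsilon)$. By (10), the vector $\tilde N^{b_0-1}\tilde x=N^{b_0-1}x_*+O(\varepsilon)$ has squared $Q$-norm $O(\varepsilon^{b_0})$. Its Euclidean norm is bounded away from zero, which proves the claim. ∎

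### 4.2 The damped part

A nonzero state is *free* if some smooth input steers $0$ to it on $[0,1]$ with $\int_0^1y^\top u\,dt=0$. By (2), a system with a certificate has no free state.

Suppose that $G$ has a free state, and apply the same input to a system within $\varepsilon$ of $G$. The final state and the supplied energy change by $O(\varepsilon)$. Thus every certificate of the perturbed system satisfies
$$\lambda_{\min}(Q)=O(\varepsilon).\tag{11}$$

The next lemma uses the strongly reachable subspace of geometric control theory [16]. It is related to the condition on lossless trajectories in [9].

**Lemma 10.** *Let $G$ be admissible, and suppose that the KYP inequality of its damped part has a solution $Q_0\ge0$. Then the damped part has a certificate or $G$ has a free state. Such a $Q_0$ exists if the damped part is controllable.*

*Proof.* For the last statement, pull back a certificate of the minimal quotient system, which exists by Theorem 1(i).

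Let $(A,B,C,D)$ now denote the damped part, and factor its KYP matrix at $Q_0$ as $[L_1,L_2]^\top[L_1,L_2]$. With $h=L_1x+L_2u$,
$$\frac d{dt}x^\top Q_0x=2y^\top u-|h|^2.\tag{12}$$
Put $\mathcal K=\ker Q_0$. For $x\in\mathcal K$, the KYP quadratic form vanishes at $(x,0)$, so the KYP matrix annihilates this vector. Hence $L_1\mathcal K=0$ and $A\mathcal K\subseteq\mathcal K$. The subspaces
$$\mathcal S_0=\{0\},\qquad \mathcal S_{j+1}=\{Ax+Bu:\ x\in\mathcal S_j,\ L_1x+L_2u=0\}$$
increase and stabilize at a subspace $\mathcal S$.

*Case 1: $\mathcal S\cap\mathcal K=\{0\}$.* Choose a matrix $\Theta$ with kernel $\mathcal S$. The vector $\Theta(Ax+Bu)$ vanishes whenever $\Theta x=0$ and $h=0$. Thus there are matrices $F,H$ with
$$\Theta(Ax+Bu)=F\Theta x+Hh.$$
On $\mathcal K$ this reads $\Theta A=F\Theta$. So $\Theta\mathcal K$ lies in the spectral subspace of $F$ for the open left half plane. After projecting onto that subspace, we may assume that $F$ is asymptotically stable, while $\Theta$ is still injective on $\mathcal K$.

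Let $P>0$ solve $F^\top P+PF=-I$. Then
$$\frac d{dt}(\Theta x)^\top P\Theta x=-|\Theta x|^2+2(\Theta x)^\top PHh\le\|PH\|^2|h|^2.$$
By (12), the positive definite matrix $Q_0+\tau\Theta^\top P\Theta$ is a certificate for small $\tau>0$.

*Case 2: there is a nonzero $x_*\in\mathcal S\cap\mathcal K$.* Choose $x_0=0,x_1,\dots,x_\ell=x_*$ and $u_0,\dots,u_{\ell-1}$ with $x_{j+1}=Ax_j+Bu_j$ and $L_1x_j+L_2u_j=0$. Let $f$ be a smooth scalar function compactly supported in $(0,1)$. Substitution shows that
$$u=\sum_{j<\ell}u_jf^{(\ell-1-j)},\qquad x(t)=\sum_{j<\ell}x_jf^{(\ell-1-j)}(t)+\int_0^te^{A(t-s)}x_*f(s)\,ds$$
is a trajectory with $x(0)=0$. The integral lies in $\mathcal K$. Hence $h=0$ and $x(1)\in\mathcal K$, and by (12) the energy supplied to the damped part is zero.

Take $f=\chi(d/dt)f_0$, where $\chi$ is the characteristic polynomial of the undamped part. Since $\chi(A)$ is invertible, we can choose $f_0$ so that
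$$x(1)=\chi(A)\int_0^1e^{A(1-s)}x_*f_0(s)\,ds\ne0.$$
By the Cayley-Hamilton theorem, this input returns the undamped part to the state $0$. The output of that part thus has compact support. Its transfer function is skew-Hermitian on the imaginary axis, so by Parseval's identity it also receives zero energy. Hence $G$ has a free state. ∎

### 4.3 Construction in the general case

**Lemma 11.** *Let $G$ be admissible, and fix integers $\alpha\ge a$ and $\beta\ge b$ with $\alpha+\beta\ge k-1$. Then some system within $\varepsilon$ of $G$ has a certificate with $\|Q\|=O(\varepsilon^{-\alpha})$ and $\|Q^{-1}\|=O(\varepsilon^{-\beta})$.*

*Proof.* We construct $A$-invariant subspaces
$$\{0\}=\mathcal V_{-\beta-1}\subseteq\dots\subseteq\mathcal V_\alpha=\mathbb R^n,\qquad \operatorname{im}B\subseteq\mathcal V_0,\quad \mathcal V_{-1}\subseteq\ker C,$$
such that the system induced on $\mathcal V_0/\mathcal V_{-1}$ has a certificate and $A$ induces stable maps on all other quotients $\mathcal V_j/\mathcal V_{j-1}$.

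Such a flag proves the lemma by the classical device of scaling a triangular form. Assign the ports to level $0$. After a fixed change of state coordinates, $G$ is block upper triangular with $G_{jj}+G_{jj}^\top\ge0$. For $i<j$, replace the zero block in position $(j,i)$ by $-t^{j-i}G_{ij}^\top$, and take $X_Q=\operatorname{diag}(t^{-j}I)_j$. All off-diagonal blocks in (1) then cancel. It remains to take $t$ to be a small constant multiple of $\varepsilon$.

Flags for the damped and undamped parts can be added, so we treat these parts separately. In each, $\mathcal X$, $\mathcal R$ and $\mathcal U$ denote its own state space, controllable subspace and unobservable subspace.

*The damped part.* All induced maps are asymptotically stable. It suffices to specify $\mathcal V_{-1}$ and $\mathcal V_0$, and to take the lower spaces equal to $\{0\}$ and the higher ones equal to $\mathcal X$.

- If $\alpha,\beta\ge1$, take $\mathcal V_{-1}=\mathcal R\cap\mathcal U$ and $\mathcal V_0=\mathcal R$. The middle system is minimal, and Theorem 1(i) applies.
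- If $\alpha\ge1$ and $\beta=0$, take $\mathcal V_{-1}=\{0\}$ and $\mathcal V_0=\mathcal R$. Since $b_1=0$, the system $G$ has no free state. Lemma 10, applied to the controllable subsystem of $G$, gives the certificate.
- If $\alpha=0$ and $\beta\ge1$, take $\mathcal V_{-1}=\mathcal U$ and $\mathcal V_0=\mathcal X$. This is dual to the previous case.
- If $\alpha=\beta=0$, take $\mathcal V_{-1}=\{0\}$ and $\mathcal V_0=\mathcal X$. As in the previous case, the system on $\mathcal X/\mathcal U$ has a certificate, which pulls back to a solution $Q_0\ge0$. Since $G$ has no free state, Lemma 10 gives the certificate.

*The undamped part.* Let $N$ be the nilpotent part of its state matrix, which is a real polynomial in that matrix. Put $\mathcal Z=\mathcal R\cap\mathcal U$. The minimal system on $\mathcal R/\mathcal Z$ is stable by Theorem 1(i), so $N\mathcal R\subseteq\mathcal Z$. The assumptions on $\alpha$ and $\beta$ give
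$$N^\alpha\mathcal X\subseteq\mathcal R+\mathcal U,\qquad N^\beta\mathcal Z=\{0\},\qquad N^{\alpha+\beta+1}=0.$$
Define
$$\mathcal V_j=\begin{cases}N^{\alpha-j}\mathcal X+\mathcal R,&0\le j\le\alpha,\\ N^{\alpha-j}\mathcal X+N^{-j-1}\mathcal Z,&-\beta-1\le j<0.\end{cases}$$
These spaces are invariant and nested, and they run from $\{0\}$ to $\mathcal X$. Since $N\mathcal V_j\subseteq\mathcal V_{j-1}$, the induced maps on all quotients are semisimple, hence stable. Moreover,
$$\mathcal R\subseteq\mathcal V_0\subseteq\mathcal R+\mathcal U,\qquad \mathcal Z\subseteq\mathcal V_{-1}\subseteq\mathcal U.$$
It follows that $\mathcal V_0/\mathcal V_{-1}$ is the direct sum of the images of $\mathcal R$ and $\mathcal U\cap\mathcal V_0$. The first summand carries the minimal system on $\mathcal R/\mathcal Z$. The second is stable and decoupled from the ports. Each has a certificate, and therefore so does their direct sum. ∎

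These lemmas combine to give the growth rate of every system in $\overline{\mathcal P}$.

**Theorem 12.** *Let $G\in\overline{\mathcal P}$, and let $a,b,k,\nu$ be as in (9). There are $\gamma,\varepsilon_0>0$, depending on $G$, such that the following statements hold for $0<\varepsilon<\varepsilon_0$.*

(a) *Every certificate $Q$ of a system within $\varepsilon$ of $G$ satisfies*
$$\|X_Q\|\ge\gamma\varepsilon^{-a},\qquad \|X_Q^{-1}\|\ge\gamma\varepsilon^{-b},\qquad \operatorname{cond}Q\ge\gamma\varepsilon^{1-k}.$$

(b) $\gamma\varepsilon^{-\nu}\le\kappa(G,\varepsilon)\le\gamma^{-1}\varepsilon^{-\nu}$.

*Moreover, $\nu\le n$, and $\nu=0$ if and only if $G\in\mathcal P$.*

*Proof.* The third bound in (a) follows from Lemma 9 if $k\ge1$ and is trivial otherwise.

The second bound is trivial if $b=0$ and follows from Lemma 9 if $b_0\ge1$. Suppose that $b_0=0$ and $b_1=1$. The undamped part of the controllable subsystem is then minimal and has a certificate. Hence the damped part of that subsystem has none. Lemma 10 provides a free state, and (11) gives the bound. The first bound follows by duality.

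Part (a) gives the lower bound in (b). Lemma 11 with $\alpha=\nu-b$ and $\beta=b$ gives the upper bound. Comparison with Lemma 4 shows that $\nu\le n$. Finally, by compactness, $\kappa(G,\varepsilon)$ stays bounded as $\varepsilon\to0$ exactly when $G\in\mathcal P$. ∎

**Example 13.** In Example 2 we have $a=k=0$ and $b=1$, so $\nu=1$. For $G_p$ we have $a=n+1-p$ and $b=p-1$, so $\nu=n$. Shorter chains, padded with decoupled damped states, realize every intermediate value of $\nu$.

**Remark 14.** Fractional powers and logarithms never occur in the growth of $\kappa(G,\varepsilon)$. In particular, $\kappa(G,\varepsilon)=o(1/\varepsilon)$ already implies that $G$ itself has a pH realization. If $G\in\overline{\mathcal P}$ and $A$ is stable, then $\nu\le2$. Larger exponents require nontrivial Jordan blocks on the imaginary axis. Such blocks do arise in solutions of nearest stable matrix problems, see [12].

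## 5 Numerical considerations

Perturbations are also used to enforce passivity with a safety margin. Following [11, 13], let $\rho(G)$ denote the *complex passivity radius*, that is, the infimum of $\|\Delta\|$ over complex $\Delta$ for which $G+\Delta$ has no Hermitian certificate. We measure it in the given state coordinates.

**Corollary 15.** *Let $0<\varepsilon<1/100$.*

(a) *Every $G\in\overline{\mathcal P}$ with $\|G\|\le1$ is within $2\varepsilon$ of a system with radius at least $\varepsilon(1/\varepsilon+1)^{-n/2}$.*

(b) *Every real system $\tilde G$ within $\varepsilon$ of $G_p$ satisfies*
$$\rho(\tilde G)\le1.3\,(n+1)\,\varepsilon\,(1/\varepsilon-5)^{-n/2}.$$

*Proof.* (a) Take $\tilde G,\tilde Q$ from Lemma 4 and put $Y=X_{\tilde Q}^{1/2}$. The Hermitian part of $Y(\tilde G+\varepsilon I+\Delta)Y^{-1}$ is at least $(\varepsilon-\|\Delta\|\operatorname{cond}Y)I$. Thus $\tilde G+\varepsilon I$ has the stated radius.

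(b) Let $0<\rho<\rho(\tilde G)$, and extract $M$ from $\tilde G$ as in Theorem 8. Complex perturbations of $M$ of norm less than $\rho(\tilde G)$ keep its spectrum in the closed right half plane. Hence $-M$ is asymptotically stable and $\|(i\omega I+M)^{-1}\|\le1/\rho$ for all real $\omega$.

Apply Theorem 1(iii) to $\dot x=-Mx+d$ with $q=|d|^2/\rho-\rho|x|^2$, and call the solution $X$. Setting $d=\rho Xx$ gives
$$XM+M^\top X\ge\rho(X^2+I),$$
and $X>0$ by Lyapunov's theorem. Apply the congruence with $X^{-1/2}$ and take traces:
$$2(n+1)\varepsilon\ge2\operatorname{tr}M\ge\rho(\operatorname{tr}X+\operatorname{tr}X^{-1})\ge2\rho\sqrt\Gamma.$$
The claim follows from Lemma 7 and $e^{1/4}<1.3$. ∎

For fixed $n$, enforcing a small radius $\rho$ therefore costs a perturbation of exact order $\rho^{2/(n+2)}$ in the worst case.

**Example 16.** Let $n=20$ and $1<p<21$, and allow perturbations of $G_p$ of norm $0.005$. Every transformation of a perturbed system to pH form has $\operatorname{cond}T>10^{22}$. Every perturbed system has passivity radius below $10^{-23}$. Both statements persist under orthogonal changes of the state coordinates.

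The exponential dependence on $n$ disappears for systems that are far from having uncontrollable or unobservable modes on the imaginary axis.

**Lemma 17.** *Let $G\in\mathcal P$, $\|G\|\le1$ and $\varepsilon,\delta\in(0,1]$. Suppose that the matrices $[i\omega I-A,\ B]$ and $[i\omega I-A^\top,\ C^\top]$ have smallest singular value at least $\delta$ for all real $\omega$. Then $\kappa(G,\varepsilon)\le c_0\,\varepsilon^{-2}\delta^{-4}$ with an absolute constant $c_0$.*

*Proof.* Define $\tilde G$ by the new input $v=u+ty$ and the new output $\tilde y=y+tv$. If $t\le1/2$ is a sufficiently small absolute multiple of $\varepsilon$, then $\|\tilde G-G\|\le\varepsilon$. Moreover,
$$2\operatorname{Re}\tilde y^*v\ge2\operatorname{Re}y^*u+t(|u|^2+|y|^2).$$
In particular $\tilde G\in\mathcal P$, so $\tilde A$ is stable.

Suppose that $i\omega x=Ax+Bu+d$. By the first singular value assumption, this equation also has a solution $(x_0,u_0)$ of norm at most $|d|/\delta$, with output $y_0$. Applying (1) to the difference of the two solutions gives $\operatorname{Re}(y-y_0)^*(u-u_0)\ge0$. Therefore
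$$2\operatorname{Re}\tilde y^*v\ge\frac t2(|u|^2+|y|^2)-\frac{6|d|^2}{t\delta^2}.$$
The second assumption gives
$$\delta^2|x|^2\le|Bu+d|^2+|y-Du|^2\le4(|u|^2+|y|^2)+2|d|^2.$$
With $\rho=t\delta^2/8$, the form $q=2\operatorname{Re}\tilde y^*v+|d|^2/\rho-\rho|x|^2$ is thus nonnegative on all such solutions. Taking $v=0$ and $d=0$ shows that $\tilde A$ has no imaginary eigenvalues.

Apply Theorem 1(iii) to $(\tilde A,[\tilde B,I])$ and $q$, and call the solution $Q$. Setting $d=0$ gives $W(Q,\tilde G)\ge0$. Setting $v=0$ and $d=\rho Qx$ gives
$$\tilde A^\top Q+Q\tilde A\le-\rho(Q^2+I).$$
Hence $Q>0$, and each eigenvalue $\lambda$ of $Q$ satisfies $\rho(\lambda+1/\lambda)\le2\|\tilde A\|\le4$. Thus $\operatorname{cond}X_Q\le16/\rho^2$. ∎

## 6 Conclusions

For systems in $\mathcal P$ of norm at most one and perturbations of spectral norm $\varepsilon<1/100$, the best condition number that any method can guarantee is $(1/\varepsilon+O(1))^n$, up to a factor between $0.6$ and $1$. An explicit modification of a given certificate achieves this bound. For a fixed system in $\overline{\mathcal P}$, the distinction in [4] between systems with and without a pH realization is refined by the integer $\nu$, which gives the exact growth rate as $\varepsilon\to0$.

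It remains open to determine the bounded term in the base $1/\varepsilon+O(1)$. The corresponding questions for perturbations restricted to $C$ and $D$, and for the real passivity radius, have not been treated here.

## References

[1] B. D. O. Anderson and S. Vongpanitlerd. *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[2] J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 74:2114–2131, 2021.

[3] C. Beattie, V. Mehrmann, and P. Van Dooren. Robust port-Hamiltonian representations of passive systems. *Automatica*, 100:182–186, 2019. arXiv:1801.05018.

[4] C. Beattie, V. Mehrmann, and H. Xu. Port-Hamiltonian realizations of nonminimal linear time invariant systems. arXiv:2201.05355.

[5] J. V. Burke and M. L. Overton. Stable perturbations of nonsymmetric matrices. *Linear Algebra Appl.*, 171:249–273, 1992.

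[6] E. B. Davies. Approximate diagonalization. *SIAM J. Matrix Anal. Appl.*, 29:1051–1064, 2007.

[7] A. Fazzi, N. Guglielmi, and C. Lubich. Finding the nearest passive or non-passive system via Hamiltonian eigenvalue optimization. arXiv:2010.15954.

[8] N. Gillis and P. Sharma. Finding the nearest positive-real system. *SIAM J. Numer. Anal.*, 56:1022–1047, 2018.

[9] T. H. Hughes. A theory of passive linear systems with no assumptions. *Automatica*, 86:87–97, 2017.

[10] R. Killip and B. Simon. Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. of Math.*, 158:253–321, 2003.

[11] V. Mehrmann and P. Van Dooren. Optimal robustness of port-Hamiltonian systems. *SIAM J. Matrix Anal. Appl.*, 41:134–151, 2020.

[12] V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313.

[13] M. L. Overton and P. Van Dooren. On computing the complex passivity radius. In *Proc. 44th IEEE Conf. Decision and Control*, 2005.

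[14] A. Rantzer. On the Kalman-Yakubovich-Popov lemma. *Systems Control Lett.*, 28:7–10, 1996.

[15] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[16] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus. *Control Theory for Linear Systems*. Springer, 2001.

[17] J. C. Willems. Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. *Arch. Ration. Mech. Anal.*, 45:352–393, 1972.
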